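# Flat Space Is the Hardest Case: Kernel Density Estimation and Exact Nearest Neighbors under Local Intrinsic Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Nearest neighbor search speeds up Kernel Density Estimation (KDE) in practice. A common explanation is that the number of points within distance $r$ of a query grows like $r^D$, where the intrinsic dimension $D$ is far below the ambient one. We determine what this assumption is worth to hashing algorithms. If the growth bound holds at the query alone, then exact nearest neighbors, and an unbiased relative-error KDE for any radially decreasing kernel and bandwidth, can be computed in time $(4/3)^{D/2}$ with the same space overhead, up to lower-order factors. No lower bound on the density is needed. This is the cost of searching uniformly random points in $\mathbb R^D$, and we show that it is optimal for locality-sensitive filters. The result follows from a general theorem that bounds the query time of data-dependent hashing in terms of the whole distance distribution of the query, for every space budget.

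## 1 Introduction

Given a dataset $X\subseteq\mathbb R^d$ of $n$ points and a kernel $K$, the *kernel density estimate* at a query $y$ is
$$\mu=\mathrm{KDE}_X(y)=\frac1n\sum_{x\in X}K(x,y).$$
When $\mu\ge\tau$, a random sample of size $O(1/(\varepsilon^2\tau))$ gives relative error $\varepsilon$. The hard queries are those whose density comes from a few nearby points. The DEANN algorithm of Karppa, Aumüller and Pagh (2022) therefore retrieves near neighbors first and samples the rest.

To explain why this works, those authors adopt the model of Pagel, Korn and Faloutsos (2000), in which the distance to the $i$-th neighbor is proportional to $i^{1/D}$. They argue that about $(\log n)^{D/2}$ neighbors carry the Gaussian KDE at one particular bandwidth. They leave open the cost of finding the neighbors and the choice of parameters.

The theory of $c$-approximate near neighbor search does not settle these questions. It exploits a gap between near and far points. Under a power law there is no gap, and the points at intermediate distances determine the running time. We ask what search costs for a *given distance distribution*, and whether structured high-dimensional data can be harder than random data with the same distribution.

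### 1.1 Our contribution

(i) We give a data structure that reports all points within a given radius of the query, and we bound its running time by an explicit majorization condition on the query's distance distribution (Theorem 4). The bound covers the whole time–space trade-off. The distribution need not be known, and correctness does not depend on it.

(ii) With time and space balanced, we show that a query whose distance distribution is bounded by that of random points on a sphere, or in flat space, is no harder than on that random data (Lemma 8). This gives exact nearest neighbors and KDE in time about $(4/3)^{D/2}$ at local dimension $D$ (Theorem 10). The kernel, the bandwidth and $\varepsilon$ may be chosen at query time.

(iii) We prove a matching lower bound for locality-sensitive filters (Theorem 12). The optimal base $2/\sqrt3$ comes from the sharp constant in Young's convolution inequality.

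Table 1 summarizes the bounds. Theorem 4 also applies with no assumption on the data. For the Gaussian kernel in space about $1/\tau$, it lowers the query time from $\tau^{-0.173}$ (Charikar et al., 2020) to $\tau^{-0.079}$ (Corollary 11).

**Table 1.** Query time at local dimension $D$, omitting factors $d\varepsilon^{-2}n^{\delta}$. The second column is our evaluation of the known data-independent filters, which correspond to $v\to\infty$ in Equation (1).

| Space per point | Data-independent | This paper | Lower bound for filters |
|---|---|---|---|
| equal to query time | $1.202^D$ | $(4/3)^{D/2}\approx1.155^D$ | $(4/3)^{D/2}$ |
| $n^\delta$ | $1.565^D$ | $1.45^D$ | $2^{D/2}\approx1.414^D$ |

The data structure alternates random filters with the removal of dense clusters. As a query descends, the typical distance to the points in its bucket changes in a way that the dataset controls. The main new step is a *domination principle* (Lemma 5). It shows that no such sequence of distances is worse than a fixed model sequence, so the analysis of a distance distribution reduces to computing one integral.

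**Limitations.** The lower bound concerns filters that may depend on the data distribution but not on the sample. It is not a lower bound for all algorithms. A small gap remains at near-linear space, and we do not claim that Theorem 4 is optimal for every distance distribution. Because of the factor $n^\delta$, the results are of interest for $D=\Theta(\log n)$. The hidden constants are large, and we report no experiments.

### 1.2 Related work

**Kernel density estimation.** Charikar and Siminelakis (2017) introduced hashing-based estimators. Backurs et al. (2018) and Charikar et al. (2020) run near neighbor search on subsamples, and Mussmann et al. (2026) estimate sums from top-$k$ queries on random levels. Our estimator in Lemma 9 is a variant of this idea. The manuscript *Faster Kernel Density Estimation via Hashing Based Time–Space Tradeoffs* (2025) applies asymmetric filters to KDE and gains query time by using more space.

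The closest work is Charikar et al. (2020). They track bucket densities along the paths of a data-dependent tree with symmetric filters, and bound the resulting linear program for particular kernels. They remark that the underlying integral equation appears to have no closed-form solution. Our counting of paths follows their approach, with Lemma 5 in place of the linear program.

**Nearest neighbor search.** Our tree is a simplified form of those of Andoni and Razenshteyn (2015) and Andoni et al. (2017), who reduce worst-case *gap* instances to random ones. Becker et al. (2016) analyzed filters for random points on a sphere of dimension $\Theta(\log n)$, and Kirshanova and Laarhoven (2021) proved matching bounds for that setting. Ahle, Aumüller and Pagh (2017) adapt data-independent hashing to the distance distribution of the query.

Query times of the form $2^{O(D)}\log n$ are known under growth conditions (Karger and Ruhl, 2002; Datar et al., 2004; Beygelzimer et al., 2006). To our knowledge, the right constant in the exponent was not known.

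## 2 Preliminaries

We work on a real RAM that can draw Gaussian samples. Queries are independent of the randomness of the data structure. A kernel is *radially decreasing* if it is a nonnegative, nonincreasing function of $\|x-y\|$. We assume that it can be evaluated in time $O(d)$.

**Definition 1 (Local dimension).** Let $r_1\le\dots\le r_n$ be the distances from $y$ to the points of $X$. The query has *local dimension $D$ with slack $A\ge1$* if
$$j/i\le A\,(r_j/r_i)^D\qquad\text{for all } i\le j .$$

The power-law model has $A=1$. The definition says nothing about distances between data points.

**Lemma 2 (Datar et al., 2004).** For every $\delta\in(0,1)$ there is $R_0\ge1$ such that, for every $n$, there is a random hash function on $\mathbb R^d$ with the following properties. It is computable in time $O(d\log n)$. Points at distance at most $1$ collide with probability $\Omega(n^{-\delta/2})$. Points at distance more than $R_0$ collide with probability at most $n^{-3}$.

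## 3 Algorithmic approach and theoretical foundations

### 3.1 Dominating a distance distribution

Fix a query exponent $q>0$ and a space exponent $\sigma\ge0$. For $u,v\ge1$ put
$$z(u,v)=\begin{cases}\dfrac{u(2v-1)}{2v-u},&u\le v,\\[2mm] 2v-1,&u\ge v,\end{cases}\qquad
\varphi(z)=\frac{\big(\sqrt q\,(z+1)+\sqrt\sigma\,(z-1)\big)^2}{4z},$$
and
$$\zeta(u,v)=\varphi(z(u,v)).\tag{1}$$
Here $\zeta(u,v)$ is the rate at which filters discard points at squared distance $u$ from the query, when the typical point of the bucket is at squared distance $v$.

Let $\Lambda=(\sqrt q+\sqrt\sigma)^2$. Then $4\varphi(z)=\Lambda z+2(q-\sigma)+(\sqrt q-\sqrt\sigma)^2/z$. Thus $\varphi$ is a convex increasing bijection from $[1,\infty)$ to $[q,\infty)$, and $\varphi'\le\Lambda/4$. Since $0\le\partial z/\partial u\le4$, the function $\zeta(\cdot,v)$ is nondecreasing and $\Lambda$-Lipschitz. Its maximum is $\zeta(v,v)=\varphi(2v-1)$.

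For a probability measure $\pi$ on $[1,\infty)$, define
$$F_\pi(u)=\int\zeta(u,v)\,d\pi(v).$$

**Definition 3.** The *profile* of $y$ at radius $r$ is $N(u)=|\{x\in X:\|x-y\|^2\le ur^2\}|$. It is *$(q,\sigma)$-dominated with factor $M\ge1$* if there is a probability measure $\pi$ such that
$$N(u)\le M\,n^{F_\pi(u)}\qquad\text{for all }u\ge1 .$$

Domination is preserved when $q$ or $\sigma$ increases.

**Theorem 4.** Fix $q>0$, $\sigma\ge0$ and $\delta\in(0,1)$. For every $r>0$ and every nonempty set $X\subseteq\mathbb R^d$ of at most $n$ points, there is a randomized data structure with the following properties.

(a) Its expected size and construction time are $O(d|X|n^{\sigma+\delta})$.

(b) For every query, it reports only points within distance $r$. It reports all of them with probability at least $1-n^{-2}$.

(c) If the profile of the query is $(q,\sigma)$-dominated with factor $M$, and $N(1+\delta)\le M$, then the expected query time is $O(dMn^{q+\delta})$.

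The data structure knows neither $\pi$ nor $M$. As an example, suppose that all but one point lie at distance at least $cr$, and let $\pi$ be the point mass at $c^2$. The condition $\varphi(2c^2-1)\ge1$ then reads $c^2\sqrt q+(c^2-1)\sqrt\sigma\ge\sqrt{2c^2-1}$. This is the trade-off of Andoni et al. (2017).

The proof rests on the following lemma, named after its analogue in potential theory.

**Lemma 5 (Domination principle).** Let $\nu$ and $\pi$ be probability measures on $[1,\infty)$, with $\nu$ finitely supported. Then $F_\nu(u)\ge F_\pi(u)$ for some $u$ in the support of $\nu$.

*Proof.* Change variables to $w=\varphi(2v-1)\in[q,\infty)$, and regard $\nu$ and $\pi$ as measures in $w$. Put
$$C(t)=\int(t-w)_+\,d(\nu-\pi)(w).$$
Up to the first support point of $\nu$, the function $C$ is nonpositive and nonincreasing. Between consecutive support points it is concave. After the last one it is nondecreasing. Hence $C$ attains its global minimum at a support point $t$ of $\nu$, and $C(t)\le0$.

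Define $u$ by $t=\varphi(2u-1)$, and let $h(w)=\zeta(u,v(w))$. For $w\le t$ we have $h(w)=w$.

For $v\ge u$, the function $z(u,v)=u+u(u-1)/(2v-u)$ is convex and nonincreasing in $v$. Moreover, $v(w)$ is concave and increasing, and $\varphi$ is convex and increasing. So $h$ is convex, nonincreasing and bounded on $[t,\infty)$.

Let $\lambda$ be the nonnegative measure $h''$ on $(t,\infty)$. For all $w\ge q$,
$$h(w)=h(\infty)-(t-w)_++\int\big[(t'-w)_+-(t-w)_+\big]\,d\lambda(t').$$
For $w\ge t$ this is the usual representation of a convex function. For $w\le t$ the right-hand side equals $h(t)-(t-w)=w$. Integrating against $\nu-\pi$ gives
$$F_\nu(u)-F_\pi(u)=-C(t)+\int\big(C(t')-C(t)\big)\,d\lambda(t')\ \ge\ 0.\qquad\square$$

### 3.2 Algorithmic approach

We use two standard tools in the forms below. The first removes dense clusters, and the second is the Gaussian filter.

**Lemma 6 (Peeling).** Let $S$ be a set of at most $n$ points in the ball with center $m$ and radius $R$. Let $\kappa,\vartheta\in(0,1/2]$. For some $B=O(\log^2n/(\kappa\vartheta))$, we can partition $S$ in time $O(d|S|B)$ into at most $B$ *clusters* and a *core* $S_0$ such that:

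(a) Each cluster lies in a known ball of radius $R\sqrt{1-\kappa^2}$.

(b) Each $x\in S_0$ satisfies $\|x-m\|^2>(1-\kappa^2)R^2$.

(c) With probability at least $1-1/n$, the following holds for all $w$ with $\|w\|\le1$: at most $\vartheta|S_0|$ points $x\in S_0$ have $|\langle x-m,w\rangle|>R\sqrt{2\kappa}$.

*Proof.* See Appendix A. $\square$

We now fix the constants, in this order.

- Take $R_0$ from Lemma 2. Put $V=R_0^2+(R_0+1)^2+1$ and $Z=\varphi(2V-1)$.
- Let $\eta\le1/4$ be sufficiently small in terms of $q,\sigma,\delta$. Put $\kappa=\eta^2/(2V^2)$.
- Choose an integer $J$ with $R_0(1-\kappa^2)^{J/2}\le\eta$.
- Choose an integer $T$ with $((J+1)Z+\sigma)/T\le\eta$. Put $b=n^{1/T}$.

The constant in $O(\eta)$ depends only on $q,\sigma,\delta$. The symbol $\lesssim$ hides constant and polylogarithmic factors in $n$, which may depend on all of the above. We assume that $n$ is large, since otherwise we can scan $X$.

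**Lemma 7 (Filters).** For $v\in[1,V]$ there are thresholds $t_1,t_2$ and an integer $k_v\lesssim b^{Z+\sigma}$ with the following properties. Draw $k_v$ independent standard Gaussian vectors $g$, called *filters*. Let $\hat x,\hat y$ be unit vectors with $\langle\hat x,\hat y\rangle=1-u/v$. Say that $\hat x$ passes $g$ if $\langle g,\hat x\rangle\ge t_1$, and that $\hat y$ passes $g$ if $\langle g,\hat y\rangle\ge t_2$.

(a) In expectation, $\hat x$ passes $\lesssim b^\sigma$ filters and $\hat y$ passes $\lesssim b^q$ filters.

(b) If $u\le1$, they pass a common filter with probability at least $1/2$.

(c) If $u\ge1$, they pass $\lesssim b^{\,q-\zeta(u,v)}$ common filters in expectation.

*Proof.* See Appendix B. $\square$

Scale the space so that $r^2=1-2\eta$, and let $\mathcal G=\{1,1+\eta,1+2\eta,\dots\}\cap[1,V]$. A node of the tree holds a set $S$ contained in a ball with center $m$ and radius $R$. For $v\ge R^2+\|y-m\|^2$, define vectors in $\mathbb R^{d+2}$ by
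$$\hat x=\Big(\frac{x-m}R,\ *,\ 0\Big),\qquad\hat y=\Big(\frac{2R(y-m)}v,\ 0,\ *\Big),$$
where each $*$ is the nonnegative number that makes the vector a unit vector. To *scan* a set means to report its points within distance $r$ of $y$.

**Algorithm 1.**

$\mathrm{Build}(S,m,R,i)$, for nonempty $S$:

1. If $i=T$ or $R\le\eta$, store $S$ in a leaf and return.
2. Peel $S$ with $\vartheta=b^{-Z}/2$ and store the core $S_0$. For each cluster $S'$ with center $m'$, create the child $\mathrm{Build}(S',m',R\sqrt{1-\kappa^2},i)$.
3. For each $v\in\mathcal G$, draw fresh filters. For each filter $g$, create the child $\mathrm{Build}(\{x\in S_0:\hat x\text{ passes }g\},m,R,i+1)$.

$\mathrm{Query}(\text{node},y)$:

1. If $\|y-m\|>R+1$, return. Otherwise, if the node is a leaf, scan it and return.
2. Query every cluster child.
3. If $R^2+\|y-m\|^2<1$, scan $S_0$. Otherwise, take the least $v\in\mathcal G$ with $v\ge R^2+\|y-m\|^2$, and query the children of the filters for $v$ that $\hat y$ passes.

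To build one *table*, hash $X$ by Lemma 2. In each bucket, pick a point $m$, discard the points farther than $R_0$ from it, and call $\mathrm{Build}$ with $R=R_0$ and $i=0$. The data structure consists of $\Theta(n^{\delta/2}\log n)$ independent tables. In each table, the query visits the tree of its own bucket.

### 3.3 Proof of Theorem 4

Write $u_x=\|x-y\|^2$. Suppose that the query selects $v$ at some node, and that $x$ is in the core of that node. Then
$$\langle\hat x,\hat y\rangle=1-\frac{u'_x}v,\qquad u'_x=u_x+v-\|x-m\|^2-\|y-m\|^2\in[u_x,\,u_x+2\eta].\tag{2}$$
Here we used Lemma 6(b) and $\kappa^2R^2\le\eta$.

**Space.** A root-to-leaf path has at most $J$ cluster steps and at most $T$ filter steps. A cluster step does not copy points. By Lemma 7(a), each point therefore lies in $\lesssim b^{\sigma T}=n^\sigma$ nodes of a table in expectation. A node takes $\lesssim d|S|n^\eta$ time and space. This proves (a).

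**Correctness.** Let $u_x\le r^2$. With probability $\Omega(n^{-\delta/2})-n^{-2}$, the point $x$ is in the root visited by $y$. A node containing $x$ is never skipped in step 1. Also $u'_x\le1$ by Equation (2), so $x$ survives each filter step with probability at least $1/2$. Since $T$ is constant, each table reports $x$ with probability $\Omega(n^{-\delta/2})$. This proves (b).

**Types.** Fix one table. The *type* of a visited node is the word that records, for each step from the root, either "cluster" or the selected value $v$. The number of types is constant, so it suffices to bound the cost of each.

Consider a type with filter values $v_1,\dots,v_i$. The expected number of visited nodes of this type is
$$\lesssim B^Jb^{qi}\lesssim n^\eta b^{qi}.\tag{3}$$
If $u_x\ge1$, then Lemma 7(c) and Equation (2) show that the expected number of these nodes that contain $x$ is
$$\lesssim\prod_{l\le i}b^{\,q-\zeta(u_x,v_l)}.\tag{4}$$
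By Equation (3), the work other than scanning is $\lesssim dn^{q+2\eta}$.

**Early scans.** For small $\eta$, at most $N(1+\delta)\le M$ points have $u_x\le1+5\eta$. Every point of a scanned leaf with $R\le\eta$ is of this kind, because $(1+2\eta)^2\le1+5\eta$.

If a core is scanned in step 3, apply Lemma 6(c) with $w=2R(y-m)$. Unless the peeling failed, at least half of the core has $u_x\le1+\eta$. The expected size of the core is thus at most $2M+1$. Together, these scans cost $\lesssim dMn^{q+\eta}$.

**Leaves at level $T$.** Fix a type that ends with its $T$-th filter step, and let its filter values be $v_1,\dots,v_T$. The *step-$i$ nodes* are the visited nodes at which the $i$-th filter step of this type is taken. Let $P_i$ be the expected total size of the filter children visited from them. We must bound $P_T$.

Call a core point of a step-$i$ node *typical* if $|\langle\hat x,\hat y\rangle|\le\sqrt{2\kappa}=\eta/V$. By Equation (2), typical points satisfy
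$$v_i-3\eta\le u_x\le v_i+\eta.\tag{5}$$
Let $E_i$ be the expected number of pairs consisting of a step-$i$ node and a typical point of its core with $u_x\ge1$.

Each such pair contributes $\lesssim b^{\,q-\varphi(2v_i-1)+O(\eta)}$ to $P_i$. Every other core point contributes $\lesssim b^q$, and there are few of those:

- Each node has at most $M$ points with $u_x<1$.
- If the peeling succeeded, the atypical points number at most $b^{-Z}$ times the typical ones.
- Failed peelings add at most one point per node in expectation.

Using $Z\ge\varphi(2v_i-1)$ and Equation (3), we obtain
$$P_i\lesssim b^{\,q-\varphi(2v_i-1)+O(\eta)}E_i+Mn^\eta b^{qi}.\tag{6}$$

There are two ways to bound $E_i$. First, cluster steps only partition points, so $E_i\le P_{i-1}$ for $i\ge2$. Second, we may count through the profile. Since $F_\pi$ is Lipschitz, at most $Mn^{F_\pi(v_i)+O(\eta)}$ points of $X$ satisfy Equation (5). Equation (4) then gives
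$$E_i\lesssim Mn^{F_\pi(v_i)+O(\eta)}\prod_{l<i}b^{\,q-\zeta(v_i,v_l)}.\tag{7}$$

Let $\nu$ be the empirical distribution of $v_1,\dots,v_T$. By Lemma 5, there is an index $j$ with $F_\nu(v_j)\ge F_\pi(v_j)$. Apply Equation (6) at steps $j,\dots,T$. Use Equation (7) at step $j$, and use $E_i\le P_{i-1}$ afterwards. Since $\varphi(2v_l-1)\ge\zeta(v_j,v_l)$ for every $l$, we get
$$P_T\lesssim Mn^{O(\eta)}\Big(n^{F_\pi(v_j)}\prod_{l=1}^Tb^{\,q-\zeta(v_j,v_l)}+n^q\Big)=Mn^{q+O(\eta)}\big(n^{F_\pi(v_j)-F_\nu(v_j)}+1\big).$$
The last factor is at most $2$. Summing over types and tables, and taking $\eta$ small, proves (c). $\square$

## 4 Power-law distances and density estimation

### 4.1 Comparison with random data

Let $1\le v_0<U\le\infty$. Place $(U/v_0)^{D/2}$ random points, and the query, on a $D$-dimensional sphere of radius $r\sqrt{U/2}$. Up to factors polynomial in $D$, the expected profile is
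$$N_*(u)=\Big[\frac u{v_0}\Big(2-\frac uU\Big)\Big]^{D/2}\quad\text{for }u\le U,\qquad N_*(u)=N_*(U)\quad\text{for }u\ge U.$$
The limit $U=\infty$ is flat space.

**Lemma 8.**

(a) If $N(u)\le MN_*(u)$ for all $u\ge1$, then the profile is $(q,q)$-dominated with factor $M$, where
$$n^q=\Big(\frac{2-1/U}{2-1/v_0}\Big)^{D/2}.$$

(b) If $N(u)\le Mu^{D/2}$ for all $u\ge1$, then the profile is $(q,q)$-dominated for $n^q=(4/3)^{D/2}$, and $(q,0)$-dominated for $n^q=1.45^D$. In both cases the factor is $M$.

The cost in (a) is that of the filters of Becker et al. (2016) on the random instance itself.

*Proof.* The function $u/(v(2v-u))$ of $v$ has antiderivative $\ln(2-u/v)$. Put $c=\ln\frac{2-1/U}{2-1/v_0}$. Then
$$d\pi(v)=\frac{dv}{c\,v(2v-1)}$$
is a probability measure on $[v_0,U]$. For $u\le U$,
$$c\int z(u,v)\,d\pi(v)=\begin{cases}\ln\big[\frac u{v_0}\big(2-\frac uU\big)\big],&u\ge v_0,\\[1mm] \ln\frac{2-u/U}{2-u/v_0},&u\le v_0.\end{cases}\tag{8}$$
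The second expression is at least the first, because $t(2-t)\le1$. The integral is constant for $u\ge U$. When $\sigma=q$ we have $\varphi(z)=qz$, so taking $q\ln n=cD/2$ proves (a).

The first claim of (b) is the case $U=\infty$, $v_0=2$.

For the second claim, take $U=\infty$ and $v_0=2.95$, so that $c=\ln(59/49)$. Let $q\ln n=2cD$. Now $\varphi(z)=\frac q4(z+2+1/z)$, and
$$c\int\frac{d\pi(v)}{z(u,v)}\ge\int_{v_0}^\infty\frac{dv}{v(2v-1)^2}=\frac1{4.9}-c.$$
Combining this with Equation (8) gives
$$F_\pi(u)\ln n\ge\frac D2\Big(\ln u+\ln\frac4{4.9}+\frac1{4.9}\Big)\ge\frac D2\ln u,$$
since $\ln1.225<0.203<1/4.9$. Finally, $e^{2c}<1.45$. $\square$

### 4.2 From nearest neighbors to the KDE

We apply the near–far split of DEANN repeatedly. Let $X_0=X$ and $L=\lceil\log_2n\rceil$. Obtain $X_{l+1}$ by keeping each point of $X_l$ independently with probability $1/2$.

For $l<L$, let $C_l\subseteq X_l$ be computed from $X_l$, $y$ and independent randomness. Let $C_L=X_L$. For a point $x$ in some $C_l$, let $l(x)$ be the least such index. Define
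$$\widetilde{\mathrm{KDE}}_X(y)=\frac1n\sum_{x\in C_0\cup\dots\cup C_L}2^{l(x)}K(x,y).\tag{9}$$

**Lemma 9.** The estimator in Equation (9) is unbiased. Suppose also that $K$ is radially decreasing and that, for $l<L$, the set $C_l$ consists of the $\min(k,|X_l|)$ points of $X_l$ nearest to $y$, where $k\ge2$. Then the variance is at most $6\mu^2/k$.

*Proof.* Let $Y_l$ be the weighted kernel sum in which each point of $C_0\cup\dots\cup C_{l-1}$ has weight $2^{l(x)}$ and every other point of $X_l$ has weight $2^l$. Then $Y_0=n\mu$, and $Y_L/n$ is the estimator. Moreover,
$$Y_{l+1}-Y_l=2^l\sum_{x\in X_l\setminus(C_0\cup\dots\cup C_l)}\pm K(x,y),$$
with fresh independent signs. So $(Y_l)$ is a martingale, which proves unbiasedness.

Break distance ties by index, and let $K_j$ be the kernel value of the $j$-th nearest point. That point lies in $X_l\setminus C_l$ only if it and at least $k$ nearer points lie in $X_l$. By Markov's inequality for the number of pairs of nearer points in $X_l$, this has probability at most $2^{-l}\min\{1,\,2(j2^{-l}/k)^2\}$. Therefore
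$$\operatorname{Var}Y_L\le\sum_jK_j^2\sum_l\min\{2^l,\ 2(j/k)^22^{-l}\}\le\frac6k\sum_jjK_j^2\le\frac{6(n\mu)^2}k.$$
The last step uses $jK_j\le n\mu$. $\square$

**Theorem 10.** Fix $\delta>0$. Assume that all query-to-data distances lie in a known range $[1,\Delta]$ with $\log\Delta=n^{o(1)}$. There is a data structure that supports two kinds of queries, for every $y$.

- Given $k$, it returns the exact $k$ nearest neighbors with probability $1-o(1)$.
- Given a radially decreasing kernel and $\varepsilon\in(0,1)$, it returns an unbiased estimate of $\mathrm{KDE}_X(y)$. The relative error is at most $\varepsilon$ with probability at least $2/3$.

If $y$ has local dimension $D$ with slack $A$, the expected query times are $O(dAkQn^\delta)$ and $O(dA\varepsilon^{-2}Qn^\delta)$, respectively. Either of the following can be achieved.

(a) $Q=(4/3)^{D/2}$, with expected space and construction time $O(dQn^{1+\delta})$, for $D$ given in advance.

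(b) $Q=1.45^D$, with expected space and construction time $O(dn^{1+\delta})$, for all $D$ simultaneously.

*Proof.* Let $\delta'$ be a sufficiently small constant multiple of $\min(\delta,1)$. For every $X_l$, and for every radius $(1+\delta')^t$ from $1$ up to the first one exceeding $\Delta$, build the structure of Theorem 4 with parameter $\delta'$.

For (a), use the value $q=\sigma$ from Lemma 8(b), rounded up to a multiple of $\delta'$. If that value exceeds $1$, use a linear scan instead. For (b), use $\sigma=0$ and every positive multiple $q\le1+\delta'$ of $\delta'$, and run these structures in parallel.

Each call also runs in parallel with a linear scan, so it never takes more than $O(dn)$ time. We may therefore assume $Q\le n$, and hence $D=O(\log n)$.

To compute $C_l$, try the radii in increasing order until at least $\min(k,|X_l|)$ points are reported, and keep the nearest $k$. With probability at least $1-1/n$, all calls report correctly, so all the sets $C_l$ are exact. The set $C_0$ answers the first kind of query. For the second kind, take $k=\lceil24/\varepsilon^2\rceil$ and apply Lemma 9 and Chebyshev's inequality. Unbiasedness holds even if calls fail.

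For the running time, fix $l$ and let $i=\min\{n,\lceil C2^l(k+\ln n)\rceil\}$ for a large constant $C$. By Chernoff bounds, the following statements hold with probability at least $1-n^{-2}$:

- Either $i=n$, or $X_l$ contains at least $k$ of the $i$ nearest points.
- For every $j$, the set $X_l$ contains at most $2^{1-l}j+C\ln n$ of the $j$ nearest points.

If these hold and no call fails, we use only radii $r\le(1+\delta')r_i$. By Definition 1, at most $Ai(1+\delta')^Du^{D/2}$ points of $X$ lie within distance $r\sqrt u$ of $y$. So the profile in $X_l$ satisfies
$$N(u)\le M_0u^{D/2},\qquad M_0=O\big(A(k+\log n)\big)(1+\delta')^D.$$
Lemma 8(b) and Theorem 4(c) now apply with $M=M_0(1+\delta')^{D/2}=Akn^{O(\delta')}$. There are $n^{o(1)}$ calls in total. The exceptional events have probability $O(1/n)$ and add $dn^{o(1)}$ to the expected time. $\square$

### 4.3 Arbitrary datasets

Even without a growth condition, the value of the KDE bounds the profile, as observed by Charikar et al. (2020). For $s\ge1$, define $q(s)$ by
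$$\sqrt{q(s)}=\sup_{0\le\gamma\le\alpha<1}\left(\sqrt{\frac{\gamma(1-\gamma^2)(1-\alpha^2)}{1-\alpha\gamma}}-\gamma\sqrt{s-\alpha}\right).$$

**Corollary 11.** Fix $s\ge1$ and $\delta>0$. For the Gaussian kernel and any dataset, there is a data structure of expected size $\tilde O(d\varepsilon^{-2}\tau^{-s-\delta})$ with query time $\tilde O(d\varepsilon^{-2}\tau^{-q(s)-\delta})$. Whenever $\mu\ge\tau$, its relative error is at most $\varepsilon$ with probability at least $2/3$. Here $\tilde O$ hides powers of $\log(1/(\varepsilon\tau))$.

*Proof.* See Appendix C. $\square$

Numerical maximization gives $q(1)\approx0.0789$, attained near $(\alpha,\gamma)=(0.515,0.355)$.

## 5 A lower bound for filters

A *filter scheme* is a family of pairs $(A_i,B_i)$ of measurable subsets of $\mathbb R^D$. Bucket $i$ stores the data points in $A_i$. A query $y$ probes each bucket with $y\in B_i$ and examines its contents. The family may be random and may depend on the input distribution, but it is independent of the sample. This is the list-of-points model of Andoni et al. (2017).

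Fix an integer $R\ge2$, and consider the following instance.

- The query $y$ is uniform in the ball of radius $R$ about the origin.
- The point $x^*$ is uniform in the unit ball about $y$.
- There are $n-1=(R+1)^D$ independent *background* points, uniform in the ball of radius $R+1$ about the origin.

The point $x^*$ is the nearest neighbor with probability at least $1/e-o(1)$. In that event it determines the Gaussian KDE at small bandwidths.

Given $y$, let $m(r)$ be the expected number of background points within distance $r$. Convexity of the ball gives $m(cr)\le c^Dm(r)$ for $c\ge1$. By Chernoff bounds, with high probability the true count lies between $m(r)/2-O(\log n)$ and $2m(r)+O(\log n)$ for all $r$. So $y$ has local dimension $D$ with slack $O(\log n)$.

**Theorem 12.** Suppose that a filter scheme examines $x^*$ with probability $p$. Let $\mathsf S$ be the expected number of buckets containing a given background point. Let $\mathsf Q$ be the expected number of probes plus examined entries. Then for $0<\lambda<1/2$,
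$$\mathsf S^{1-2\lambda}\,\mathsf Q^{2\lambda}\ \ge\ p\,\frac{G(\lambda)^{D/2}}{(1+1/R)^D},\qquad G(\lambda)=\frac{4^\lambda(1-\lambda)^{2-2\lambda}}{(1-2\lambda)^{1-2\lambda}}.$$
In particular, fix $p>0$ and $\xi\in(0,1)$. For $R$ large enough and $D\to\infty$, we have $\max(\mathsf S,\mathsf Q)\ge(\sqrt{4/3}-\xi)^D$. If $\mathsf S=n^{o(1)}$, then $\mathsf Q\ge(\sqrt2-\xi)^D$.

*Proof.* We use the sharp Young inequality (Beckner, 1975; Brascamp and Lieb, 1976) for indicator functions. For positive $\lambda_1,\lambda_2,\lambda_3$ summing to $1$, and sets $H_1,H_2,H_3\subseteq\mathbb R^D$, it states that
$$\iint\mathbf 1_{H_1}(x)\mathbf 1_{H_2}(y)\mathbf 1_{H_3}(x-y)\,dx\,dy\le\prod_{j=1}^3\Big(\frac{\lambda_j^{\lambda_j}}{(1-\lambda_j)^{1-\lambda_j}}\Big)^{D/2}|H_j|^{1-\lambda_j}.$$
The inequality is invariant under rescaling the measure, so we give the unit ball volume $1$.

Restrict each $A_i$ to the ball of radius $R+1$ and each $B_i$ to the ball of radius $R$. The sums below include the expectation over the scheme. By the definitions of $\mathsf S$ and $\mathsf Q$,
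$$\sum_i|A_i|=(R+1)^D\mathsf S,\qquad\sum_i|B_i|\le R^D\mathsf Q,\qquad\sum_i|A_i||B_i|\le R^D\mathsf Q.$$
Apply Young's inequality to $A_i$, $B_i$ and the unit ball, with parameters $(\lambda,1-2\lambda,\lambda)$. A union bound over the buckets and Hölder's inequality give
$$pR^D\le G(\lambda)^{-D/2}\sum_i|A_i|^{1-2\lambda}|B_i|^\lambda\big(|A_i||B_i|\big)^\lambda\le G(\lambda)^{-D/2}(R+1)^D\,\mathsf S^{1-2\lambda}\mathsf Q^{2\lambda}.$$
The two consequences follow from $G(1/3)=4/3$ and from $G(\lambda)^{1/(2\lambda)}\to2$ as $\lambda\to0$. $\square$

## Appendix A: Proof of Lemma 6

Assume $m=0$ and $R=1$. The points with $\|x\|^2\le1-\kappa^2$ form one cluster. Call two of the remaining points *adjacent* if their inner product is at least $\kappa$. Each remaining point is adjacent to itself. Put $k=4/(\kappa\vartheta)$.

We proceed in rounds. In a round with current set $S'$, sample $\lceil3k\ln n\rceil$ points $c\in S'$ uniformly and independently. For each $c$ in turn, remove the remaining points adjacent to it as a cluster. Such points satisfy
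$$\|x-\kappa c\|^2\le1-2\kappa^2+\kappa^2=1-\kappa^2.$$
Stop after a round that leaves at least half of $S'$, or leaves nothing. What remains is the core. There are $O(\log n)$ rounds, which gives (a), (b) and the running time.

A point adjacent to at least $|S'|/k$ points of $S'$ survives the round with probability at most $n^{-3}$. The sizes of the sets $S'$ sum to at most $2n$. So with probability at least $1-1/n$, no such point survives in any round. Assume this, and assume that the core is nonempty.

Let $S'$ be the set of the last round, and let $H=\{x\in S_0:\langle x,w\rangle>\sqrt{2\kappa}\}$. We can greedily choose $h\ge|H|k/|S'|$ pairwise nonadjacent points of $H$. Their sum $\Sigma$ satisfies
$$2\kappa h^2\le\|\Sigma\|^2\le h+\kappa h^2,$$
so $h\le1/\kappa$. Hence $|H|\le|S'|/(\kappa k)\le\vartheta|S_0|/2$. Applying the same bound to $-w$ proves (c). $\square$

## Appendix B: Proof of Lemma 7

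Let $\alpha=1-1/v$ and
$$t_1=\sqrt{\frac{2\ln b}{1-\alpha^2}}\,\big(\sqrt q+\alpha\sqrt\sigma\big),\qquad t_2=\sqrt{\frac{2\ln b}{1-\alpha^2}}\,\big(\sqrt\sigma+\alpha\sqrt q\big).$$
Let $p(\beta)$ be the probability that two standard Gaussians $g_1,g_2$ with correlation $\beta$ satisfy $g_1\ge t_1$ and $g_2\ge t_2$. This probability is nondecreasing in $\beta$ (Slepian, 1962). Put
$$W(\beta)=\frac{t_1^2+t_2^2-2\beta t_1t_2}{2(1-\beta^2)}.$$
For $\beta=1-u/v\in[0,\alpha]$ we have $z(u,v)=\frac{(1+\alpha)(1-\beta)}{(1-\alpha)(1+\beta)}$. Substitution gives
$$\frac{W(\beta)-t_2^2/2}{\ln b}=\frac{\big(\sqrt q\,(1-\alpha\beta)+\sqrt\sigma\,(\alpha-\beta)\big)^2}{(1-\alpha^2)(1-\beta^2)}=\zeta(u,v).\tag{10}$$
Taking $\beta=\alpha$ yields $W(\alpha)=t_2^2/2+q\ln b$. By symmetry, $W(\alpha)=t_1^2/2+\sigma\ln b$. Taking $\beta=0$ yields $t_1^2/2=\varphi(2v-1)\ln b\le Z\ln b$.

The thresholds are $O(\sqrt{\ln n})$, and $\alpha\le1-1/V$. So at correlation $\alpha$, the joint density is $\Omega(e^{-W(\alpha)})$ on the square of side $1/\sqrt{\ln n}$ with lower left corner $(t_1,t_2)$. Hence $p(\alpha)=\Omega(e^{-W(\alpha)}/\ln n)$.

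Choose $k_v=\Theta(e^{W(\alpha)}\ln n)$ large enough that $k_vp(\alpha)\ge1$. This gives (b). The tail bound $\Pr[g_1\ge t]\le e^{-t^2/2}$ gives (a).

For $0\le\beta\le\alpha$, both $t_1-\beta t_2$ and $t_2-\beta t_1$ are nonnegative. Applying the Gaussian tail bound to $(t_1-\beta t_2)g_1+(t_2-\beta t_1)g_2$ gives $p(\beta)\le e^{-W(\beta)}$. Together with Equation (10), this proves (c) for $u\le v$. For $u>v$, use $p(\beta)\le p(0)$. $\square$

## Appendix C: Proof of Corollary 11

We use the importance sampling of Charikar et al. (2020). Let $\ell=\Theta(\log(2/(\varepsilon\tau)))$.

**Estimator.** Fix an integer $t$ with $0\le t\le\lceil\log_2(1/\tau)\rceil+1$. For $0\le j<t$, class $j$ consists of the points with kernel value in $(2^{-j-1},2^{-j}]$. Class $t$ consists of the remaining points.

Let $X^{(j)}$ contain each point of $X$ independently with probability $p_j=\min\{1,2^{t-j}/|X|\}$. Sum $K(x,y)/(p_j|X|)$ over all $j$ and all points $x$ of class $j$ in $X^{(j)}$. This sum has mean $\mu$ and variance at most $\mu2^{-t}$.

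A median of means of $O(\ell\varepsilon^{-2})$ independent copies gives an estimate $\hat\mu_t$ with
$$|\hat\mu_t-\mu|\le\tfrac\varepsilon4\sqrt{\mu2^{-t}}.$$
With probability at least $0.99$, this holds for all $t$ simultaneously.

Try $t=0,1,\dots$ and return the first $\hat\mu_t\ge2^{-t}$. The procedure cannot stop while $\mu<2^{-t-1}$, and it must stop once $\mu\ge2^{1-t}$. So the answer has relative error at most $\varepsilon$, and every value of $t$ that is tried satisfies $\mu\le4\cdot2^{-t}$.

**Retrieval.** The set $X^{(t)}$ has expected size at most $1$, and we scan it. For $j<t$, we report the points of $X^{(j)}$ within the radius at which the kernel equals $2^{-j-1}$.

Put $\alpha=1-(j+1)/t$. At most $\mu|X|2^{(j+1)u}$ points of $X$ have kernel value at least $2^{-(j+1)u}$. Therefore the profile in $X^{(j)}$ satisfies
$$\mathrm E\,N(u)\le8\cdot2^{\,t\min\{\alpha,\ (1-\alpha)(u-1)\}}.$$
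Apply Chernoff bounds at the values of $u$ for which $(j+1)u$ is an integer at most $t$, and at $u=\infty$. With probability at least $0.99$, all profiles then satisfy this bound up to a factor $O(\ell)$.

Use Theorem 4 with $n=\Theta(\ell2^t)$, with $q=q(s)$, and with $\sigma=s-\alpha$ rounded up to a multiple of $\delta$. Repeat each structure $O(\ell)$ times so that all reports are complete with probability at least $0.99$. The space is $\tilde O(d2^{t(s+2\delta)})$ per copy.

To check domination, let $\pi$ be the point mass at $U=1/(1-\alpha)$, and write $\beta=1-u/U$. Then $(1-\alpha)(u-1)=\alpha-\beta$. So it suffices to show that $\zeta(u,U)\ge\alpha-\beta$ for $0\le\beta\le\alpha$.

Substitute $\gamma=(\alpha-\beta)/(1-\alpha\beta)\in[0,\alpha]$ in Equation (10). The required inequality becomes
$$\sqrt q+\gamma\sqrt\sigma\ \ge\ \sqrt{\frac{\gamma(1-\gamma^2)(1-\alpha^2)}{1-\alpha\gamma}},$$
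which holds by the definition of $q(s)$.

Theorem 4(c) thus applies with $M=O(\ell2^{\delta t})$. Abort the query once its running time exceeds a large constant times the resulting bound on the expected time. Markov's inequality and a rescaling of $\delta$ complete the proof. $\square$
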